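# Optimal risk-sensitive policies in finite MDPs need not be computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any program can execute an optimal policy for a static risk measure in a finite, fully observed, discounted Markov decision process (MDP). The program may be tailored to the MDP and may use unlimited time and memory. For expectiles other than the mean, we prove a dichotomy over rational discount factors $\gamma$. Every MDP with rational costs and computable probabilities has a computable optimal policy if and only if $1/\gamma$ is an integer. For Conditional Value-at-Risk (CVaR) there is no such exception: for every rational discount factor and level, some MDP with rational data has no computable optimal policy. In our expectile examples, every randomized learning algorithm almost surely takes infinitely many strictly suboptimal actions, even if it knows the model. As a by-product, we obtain a finite discounted risk-neutral partially observable MDP with no computable optimal policy.

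## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected cumulative cost by a risk measure. Expectiles [17] are a natural choice, since no other law-invariant coherent risk measure is elicitable [24]. Patel et al. [18] recently gave a policy gradient algorithm for this objective. Their guarantee is approximate stationarity among Markov policies over a finite horizon. The policy one ultimately wants is a global minimizer of the risk, and this paper is about what such a policy looks like.

For several criteria the answer is simple. A finite discounted MDP has a stationary optimal policy for the mean and for nested risk measures [21], and an ultimately stationary one for exponential utility [11]. For CVaR and general utilities of the cumulative cost, an optimal policy is greedy for a Bellman equation with the accumulated cost added to the state [3, 4]. The solution of that equation can be computed to any accuracy. We show that, nevertheless, no optimal policy need be computable. Our results are the following.

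**Expectiles:** If $1/\gamma$ is not an integer, we construct a finite MDP in which every optimal policy solves an algorithmically unsolvable problem. If $1/\gamma$ is an integer, we prove that a computable optimal policy always exists.

**Learning algorithms:** In the MDP just mentioned, no algorithm settles on optimal actions at a computable rate. No randomized learner ever stops making mistakes.

**CVaR:** We construct a rational MDP without a computable optimal policy for every rational $\gamma$. Thus expectiles and CVaR behave differently when, for example, $\gamma=1/2$. The same tools give a counterexample for partially observable MDPs (POMDPs).

**Related work.** Brázdil et al. [7] approximate threshold objectives in discounted MDPs. They observe that finitely many wealth levels matter when $1/\gamma$ is an integer, while infinitely many may matter otherwise. Bertrand et al. [5] solve threshold problems exactly in the integer case. These arguments use a rational threshold. An optimal expectile is only known to be a computable real, so our positive result needs a different proof.

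Piribauer and Baier [19] prove Positivity-hardness of several threshold problems for undiscounted MDPs, including CVaR. Madani et al. [14] prove undecidability for POMDPs. Such results concern one algorithm for all instances. They leave open that each instance has its own optimal program, which is what we rule out.

The closest work on that question is by Guilmant et al. [10], on undiscounted solvency games. They exhibit aperiodic optimal strategies, and prove that a computable optimal strategy exists when gains are at most one. Noncomputable best responses are known in repeated games against an opponent that is itself a Turing machine [16]. We know of no earlier example in a finite MDP.

We borrow several devices. Signed quantities are stored as differences of optimal values in [19], and Bellman operators simulate programs in [2]. We also use the stack encoding of [22], the counter encoding of [15], the simulation of signed automata by probabilistic ones in the spirit of [23], and rational-base digits as in [1]. The main new ingredient is an addressing scheme that breaks one prescribed tie between actions while keeping infinitely many others exact.

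Section 2 states the problem and Section 3 studies value functions. Sections 4 and 5 treat expectiles and CVaR. Proofs are in the appendices.

## 2 Problem formulation

A finite MDP consists of finite sets of states and actions, an initial distribution $P_0$, and a discount factor $\gamma\in(0,1)$. Each state-action pair has a finitely supported joint law of the cost and the next state. A policy maps each history $(s_0,a_0,C_0,\dots,s_t)$ to a distribution over the actions available at $s_t$. The cumulative cost is
$$Z=\sum_{t\ge0}\gamma^tC_t .$$
We write $\beta=1/\gamma$, and let $R$ be the largest absolute cost divided by $1-\gamma$, so that $|Z|\le R$. To *stop* means to enter an absorbing state with zero cost.

The costs and $\gamma$ are always rational. The MDP is *rational* if all its probabilities are rational. It is *effective* if they are computable reals, that is, if some program approximates them to any requested accuracy.

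**Risk-neutral objective.** Let $J(s)$ be the least expected value of $Z$ from state $s$. One stationary deterministic policy attains it from every state.

**Risk-sensitive objective.** For $\nu\in(0,1]$, let
$$l_\nu(x)=(1-\nu)x+(2\nu-1)x^+ .$$

**Definition 1.** For $\nu\in(0,1)$, the expectile $\xi_\nu(Z)$ is the unique $\theta$ with $\mathbb E[l_\nu(Z-\theta)]=0$. A policy is *$\nu$-optimal* if it minimizes $\xi_\nu(Z)$ among all policies.

**Definition 2.** A policy is *computable* if some Turing machine, given a history and an integer $n$, returns the action probabilities to within $2^{-n}$.

Fix disjoint computably enumerable sets $E_+,E_-\subseteq\mathbb N$. A *separator* is a set that contains $E_+$ and is disjoint from $E_-$. We take the classical pair: the programs that halt on their own index with output $0$, and those that do so with output $1$. This pair has no computable separator.

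A policy *computes a separator* if a Turing machine with access to approximations of its action probabilities decides one. Such a policy is not computable.

## 3 Value functions for expectiles

### 3.1 The Bellman equation

Following [3, 4], we add to the state the *excess* $x_t$, which evolves by $x_{t+1}=\beta(x_t+C_t)$. Consider the equations
$$V(s,x)=\min_aQ(s,a,x),\qquad Q(s,a,x)=\gamma\,\mathbb E\big[V(s',\beta(x+C))\mid s,a\big].\tag{1}$$
We call $Q(s,a,x)-V(s,x)$ the *gap* of $a$. An action with positive gap is a *mistake*.

**Lemma 1.** Equation (1) has a unique solution for which $V(s,x)-l_\nu(x)$ is bounded.

1. $V(s,x)$ is the least value of $\mathbb E[l_\nu(x+Z)]$ from $s$. A policy minimizes $\mathbb E[l_\nu(x_0+Z)]$ if and only if it almost surely makes no mistake.
2. For $\nu<1$, the optimal expectile $\theta^*$ is the unique root of $\sum_sP_0(s)V(s,-\theta)=0$. A policy is $\nu$-optimal if and only if it almost surely makes no mistake from $x_0=-\theta^*$.
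3. For an effective MDP and computable $\nu<1$, the functions $V,Q$ and the number $\theta^*$ are computable. So is an $\epsilon$-optimal policy for each $\epsilon>0$.

*Proof.* See Appendix A.

By part 3, a positive gap is detected after finitely much computation. A zero gap may never be confirmed. The existence of a computable optimal policy is therefore a question about exact ties.

### 3.2 Programming the value function

Call a map *PL* if each coordinate is built from rational linear forms by finitely many sums, differences and minima. A PL map is Lipschitz and positively homogeneous. The next lemma realizes a general recursion of this kind inside a finite MDP.

**Lemma 2.** Let $\mathcal C\subset\mathbb Q$ be finite and nonempty, and let $F:(\mathbb R^d)^{\mathcal C}\to\mathbb R^d$ be PL. Let $f:\mathbb R\to\mathbb R^d$ be continuous, compactly supported and piecewise affine, with finitely many rational breakpoints and rational values there. For every sufficiently small rational $z>0$, the equation
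$$u(x)=z\,F\Big(\big(u(\beta(x+c))\big)_{c\in\mathcal C}\Big)+f(x)\tag{2}$$
has a unique bounded solution. Moreover, there is a rational MDP with states $(i,\pm)$, $1\le i\le d$, such that for every $\nu\in(1/2,1]$,
$$V((i,+),x)-V((i,-),x)=\kappa_\nu u_i(x)\quad\text{for all } i,x,$$
where $\kappa_\nu>0$. Another such MDP works for all $\nu\in(0,1/2)$. If $F_i$ is linear, each of the states $(i,\pm)$ has a single action.

*Proof.* See Appendix B.

## 4 Policy optimization for expectiles

### 4.1 MDPs without a computable optimal policy

**Theorem 1.** Let $\gamma=p/q$ in lowest terms, with $p\ge2$.

(a) There is a rational MDP in which, for every $\nu\in(1/2,1]$, every minimizer of $\mathbb E[l_\nu(Z)]$ computes a separator. Another has this property for all $\nu\in(0,1/2)$.

(b) For every computable $\nu\in(0,1)\setminus\{1/2\}$, there is an effective MDP in which every $\nu$-optimal policy computes a separator. All its data except $P_0$ are rational.

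(c) Every open subinterval of $(0,1)$ contains a computable $\nu$ for which the MDP in (b) can be taken rational.

*Proof.* See Appendix C.

The idea is as follows. Each integer $e$ is assigned an address $p^{-n_e}$, which is a reachable value of the excess. At a decision state, the difference between the $Q$-values of two actions is proportional to
$$D(x)=\sum_{t\ge1}z^t\sum_{m\in\mathbb Z}g\big(p^{-t}(q^tx+m)\big).$$
Here $g$ is a function produced by Lemma 2. Its behavior at scale $\gamma^N$ records step $N$ of a computation that enumerates $E_+$ and $E_-$.

Once $e$ has appeared, the computation adds two narrow peaks of opposite signs to $g$. They cancel exactly on all fine lattices in the sum. Among the coarse lattices of all the addresses, exactly one meets a peak, and it belongs to $e$. Thus the tie at $e$ is broken and every other tie is untouched.

### 4.2 Integer values of $1/\gamma$

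**Theorem 2.** Let $\gamma=1/q$ for an integer $q\ge2$, and let $\nu\in(0,1)$ be computable. Every effective MDP has a computable deterministic $\nu$-optimal policy.

*Proof.* See Appendix D.

Theorems 1(b) and 2 give the dichotomy stated in the abstract.

**Remark 1.** The degree of noncomputability in Theorem 1 is the largest possible. An oracle computes a separator of our pair if and only if it computes a path through every infinite computable binary tree. These are exactly the oracles that compute a complete consistent extension of Peano arithmetic; see [8, Chapter 2] and [12]. By Lemma 1, the deterministic policies that never make a mistake can be coded as the paths of such a tree. Hence these oracles suffice for every effective MDP, and they are necessary in the MDP of Theorem 1.

### 4.3 Consequences for learning algorithms

**Theorem 3.** The MDP of Theorem 1(b) has the following properties.

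(a) Let $\pi_1,\pi_2,\dots$ be a uniformly computable sequence of policies, and let $k(\cdot)$ be a computable function. For infinitely many $n$, there is a history of length $n$, of positive probability under every policy, at which $\pi_{k(n)}$ makes a mistake with probability at least $1/3$.

(b) Let a probabilistic Turing machine control successive episodes, the $k$-th being cut off after $k$ steps. Assume that it almost surely returns an action whenever one is required. Then it almost surely makes infinitely many mistakes.

*Proof.* See Appendix E.

**Remark 2.** Part (a) applies to policy gradient iterates and to policies computed for horizons $T=1,2,\dots$. No computable number of iterations, and no computable planning horizon, guarantees that the first $n$ decisions are right. This is compatible with fast convergence of the risk, because the gaps involved are extremely small.

## 5 Policy optimization for CVaR

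For $\alpha\in(0,1)$, we use the representation of [20]:
$$\mathrm{CVaR}_\alpha(Z)=\min_b\Big\{b+\frac{\mathbb E[(Z-b)^+]}{1-\alpha}\Big\}.\tag{3}$$

**Theorem 4.** For all rational $\gamma,\alpha\in(0,1)$, there is a rational MDP in which $\mathrm{CVaR}_\alpha$-optimal policies exist and every one of them computes a separator.

*Proof.* See Appendix F.

For integer $1/\gamma$, the contrast with Theorem 2 comes from the auxiliary variable. For an expectile it is the root of a strictly monotone equation, and hence is computable. For CVaR it minimizes a function that becomes nonconvex once the policy is optimized. We make the minimizers a Cantor-like set with no computable point.

**Corollary 1.** For every rational $\gamma\in(0,1)$, there is a finite POMDP with rational data and a single observation in which no computable policy minimizes the expected discounted cost.

*Proof.* See Appendix G.

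## 6 Conclusions

The existence theorems for static risk control do not always yield a policy that can be executed. For expectiles other than the mean, such a policy is guaranteed exactly when $1/\gamma$ is an integer. For CVaR it is guaranteed for no rational $\gamma$. These results concern exact optimality over an infinite horizon, and $\epsilon$-optimal policies remain computable.

One case is left open. Theorem 1 uses a computable real either in $P_0$ or as the level $\nu$. We do not know whether both can be rational at once. Theorem 1(a), Theorem 4 and Corollary 1 hold with rational data throughout.

## A Proof of Lemma 1

The function $l_\nu$ is 1-Lipschitz, and $\gamma\,l_\nu(\beta(x+c))=l_\nu(x+c)$. So the operator in (1) preserves the functions at bounded distance from $l_\nu$. It is a $\gamma$-contraction on them, which gives existence and uniqueness.

For any policy, telescoping gives
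$$\mathbb E[\gamma^nV(s_n,x_n)]=\mathbb E[V(s_0,x_0)]+\sum_{t<n}\gamma^t\,\mathbb E\big[Q(s_t,a_t,x_t)-V(s_t,x_t)\big].$$
Since $\gamma^nx_n\to x_0+Z$ uniformly, the left side tends to $\mathbb E[l_\nu(x_0+Z)]$. This proves part 1.

For each policy, $\theta\mapsto\mathbb E[l_\nu(Z-\theta)]$ is Lipschitz and decreases at rate at least $\mu=\min(\nu,1-\nu)$. The same holds for the minimum over policies, which therefore has a unique root $\theta^*$. Every policy satisfies $\mathbb E[l_\nu(Z-\theta^*)]\ge0$. Its expectile is thus at least $\theta^*$, with equality exactly when this expectation vanishes. This proves part 2.

Value iteration started from $l_\nu$ computes $V$ and $Q$ with geometric error bounds. The rate $\mu$ then makes $\theta^*$ computable. A program can always select an action with gap at most $\epsilon\mu(1-\gamma)$, and the resulting policy is $\epsilon$-optimal. ∎

## B Proof of Lemma 2

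For small $z$, the right side of (2) is a contraction on bounded functions.

Each coordinate of a PL map has the form $F_i=F_i^+-F_i^-$, where $F_i^\pm$ are minima of finitely many rational linear forms. Indeed, functions of this form are closed under sums and differences, and
$$\min(a-b,\;c-d)=\min(a+d,\;c+b)-(b+d).$$
If $F_i$ is linear, take $F_i^+=F_i$ and $F_i^-=0$.

Write $f_i(x)=\sum_{j=1}^n\alpha_{ij}(x+c_j)^+$ with rational data. Compact support gives $\sum_j\alpha_{ij}=\sum_j\alpha_{ij}c_j=0$. Hence
$$\sum_j\alpha_{ij}\,l_\nu(x+c_j)=(2\nu-1)f_i(x).$$

State $(i,\sigma)$ has one action for each linear form $\lambda=(\lambda_{k,c})$ in $F_i^\sigma$. This action does the following.

- With probability $\frac1{2n}+\sigma\epsilon\alpha_{ij}$, it pays $c_j$ and stops.
- With probability $\frac1{4d|\mathcal C|}+\tau\beta z\lambda_{k,c}$, it pays $c\in\mathcal C$ and moves to $(k,\tau)$, where $\tau=\pm$.

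Here $\epsilon$ is a small rational with the sign of $2\nu-1$. For small $|\epsilon|$ and $z$, these numbers are nonnegative and sum to one.

Let $v_i(x)=V((i,+),x)-V((i,-),x)$, which is bounded. Then
$$Q((i,\sigma),\lambda,x)=M(x)+\sigma\epsilon(2\nu-1)f_i(x)+z\,\lambda\big((v(\beta(x+c)))_c\big),$$
where $M$ does not depend on $\sigma$ or $\lambda$. Minimizing over $\lambda$ and subtracting shows that $v$ solves (2) with $f$ replaced by $\kappa_\nu f$, where $\kappa_\nu=2\epsilon(2\nu-1)>0$. Homogeneity and uniqueness give $v=\kappa_\nu u$. ∎

## C Proof of Theorem 1

**Step 1: Addresses and stages.** Let $r$ be a prime factor of $p$, and let $v_r$ be the $r$-adic valuation. By the lifting-the-exponent formula, with $c_0=v_r(q^{2(r-1)}-1)$,
$$v_r(q^m-1)\le v_r(q^{2(r-1)m}-1)=v_r(m)+c_0\qquad(m\ge1).\tag{4}$$
Choose $e_0\ge1$ so that $r^i-1>i+c_0$ for all $i\ge e_0$. Put $n_e=r^{e+e_0}\ge2$.

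Choose $k_0\ge1$ with $q^{k_0}\equiv1\pmod p$, and put $k_j=k_0p^j$. Then $q^{k_j}\equiv1\pmod{p^{j+1}}$. Let $N_j$ be an integer with
$$1\le\beta^{N_j}p^{-k_j}\le\beta^2 .$$
Such an integer is found in time polynomial in $j$, by approximating $k_j\log p/\log\beta$ to within $1/2$. Fix an integer $K$ with $p^K\ge q^2$.

There is one stage for each $j\ge j_0$, where $j_0$ is a large constant. Stage $j$ concerns $e=v_2(j)$. It is *active* if $n_e\le j$ and $e$ appears within $j$ steps of fixed enumerations of $E_+$ and $E_-$. Thus $e$ has an active stage exactly when $e\in E_+\cup E_-$.

For an active stage, set $\sigma_j=\pm1$ according as $e\in E_\pm$, and put
$$y_j=p^{-k_j}(1+p^{-n_e}),\qquad y_j'=y_j+p^{-k_j-1},\qquad \eta_j=\beta^{-(K+1)N_j}.$$
These are the centers and the half-width of the two peaks. Note that
$$p^{k_j}\eta_j\le\beta^{N_j}\eta_j=\beta^{-KN_j}\le q^{-2k_j}.\tag{5}$$

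**Step 2: A PL map that generates the stages.** We construct a PL map $G$ and a bounded rational orbit $\zeta_{N+1}=G(\zeta_N)$ with three output coordinates $(a,b,w)$. When $N=N_j$ for an active stage with $\sigma_j=1$, the output is $\beta^{N_j}(y_j,y_j',\eta_j)$. If $\sigma_j=-1$, its first two entries are swapped. At all other times it is zero.

Use three registers $\rho,\rho',\omega$, initially $1$. Every step multiplies $\omega$ by $\beta^{-K}$. Block $j$ consists of steps $N_{j-1}+1,\dots,N_j$. For the first block, read $N_{j_0-1}=k_{j_0-1}=0$.

Each step of block $j$ multiplies $\rho$ by $\beta p^{-i}$ for some $i\in\{0,\dots,K\}$. The exponents are chosen greedily, largest first, with total $k_j-k_{j-1}$. The register $\rho'$ starts the block as a copy of $\rho$ and is treated in the same way, with the total increased by $n_e$ if the stage is active. The block is long enough when $j_0$ is large, because $K\log p>2\log\beta$ and $n_e\le j$.

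Within a block, each of $\rho,\rho'$ first decreases and then increases, so both stay in $(0,\beta^2]$. At the end of an active block,
$$(\rho+\rho',\ \rho+\rho'+\rho/p,\ \omega)=\beta^{N_j}(y_j,y_j',\eta_j).$$
So the output is produced by applying, at each step, one of finitely many rational matrices to a bounded vector.

The list of matrices for block $j$ consists of a bounded number of constant runs, whose lengths are computable in time polynomial in $j$. A machine with several stacks can therefore write the list in time $O(p^j)$. The preceding block has length $\Theta(p^j)$. With a fixed number of moves per step, the machine can pop one matrix name per step from one stack while writing the next list on another. The first list is part of its initial configuration.

We encode this machine as in [22]. One coordinate holds the constant $1$, and the control state is a unit vector. A stack with bits $b_1b_2\dots$ is the number $s=\sum_i(2b_i+1)4^{-i}$. Push and pop are affine given the bit involved. The top bit and the nonemptiness flag are $4s-2$ and $4s$, clipped to $[0,1]$. The product of a bit $\chi$ and a number $y\in[-M,M]$ is $\max(-M\chi,\min(y,M\chi))$, which implements all case distinctions. Composing these operations gives $G$.

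**Step 3: From the orbit to a function of the excess.** Define continuous piecewise affine functions $\phi$ and $\psi$ by linear interpolation between the following ranges.

- $\phi=0$ outside $(1/8,3\beta^2)$, and $\phi=1$ on $[1/4,2\beta^2]$.
- $\psi=0$ outside $(1/4,4\beta^2)$, and $\psi(x)=x$ on $[1/2,3\beta^2]$.

Where $\phi>0$, the ratio $\psi/\phi$ lies in $I=[1/2,2\beta^2]$ only for $x\in I$. Consequently,
$$\big(w\phi(x)-|\psi(x)-a\phi(x)|\big)^+=(w-|x-a|)^+\quad\text{whenever }[a-w,a+w]\subseteq I.\tag{6}$$
This applies to both centers of every nonzero output, since $1\le a,b\le\frac74\beta^2$ and $w\le\frac14$.

Choose $L$ with $\beta^L>32\beta^2$, and put $\hat G(\zeta,y)=(G(\zeta),y)$. For $i\in\mathbb Z/L$, consider
$$u^{(i)}(x)=z\,\hat G\big(u^{(i-1)}(\beta x)\big)+\mathbb I\{i=0\}\,\big(\phi(x)\zeta_0,\ \psi(x)\big).\tag{7}$$
Its bounded solution is
$$u^{(i)}(x)=\sum_{N\ge0,\ N\equiv i}z^N\big(\phi(\beta^Nx)\zeta_N,\ \psi(\beta^Nx)\big).$$
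Indeed, by the choice of $L$, at most one term is nonzero at each $x$. Positive homogeneity then verifies (7).

Let $O(\zeta,y)=(w-|y-a|)^+-(w-|y-b|)^+$, where $(a,b,w)$ are the output coordinates of $\zeta$. Put $g(x)=\sum_iO(u^{(i)}(x))$ and $\Lambda_j(x)=(\eta_j-|x|)^+$. By (6),
$$g(x)=\sum_{j\text{ active}}\sigma_j(z\beta)^{N_j}\big[\Lambda_j(x-y_j)-\Lambda_j(x-y_j')\big].\tag{8}$$
The $j$-th term is bounded by $z^{N_j}$ in absolute value and vanishes outside $(0,1]$.

**Step 4: Sums over lattices.** Add two scalar equations:
$$H(x)=z\sum_{d=0}^{q-1}(H+g)\big(\beta(x-d/q)\big),$$
$$D(x)=z\sum_{d_0=0}^{q}\sum_{d=0}^{q-1}(H+g)\big(\beta(x+d_0-d/q)\big).\tag{9}$$
Together with (7), they form a system of type (2) whose map $F$ does not depend on $z$. Fix $z<1/q$ small enough for Lemma 2.

Iterating the equation for $H$ gives
$$H(x)=\sum_{t\ge1}z^t\sum_{\mathbf d\in\{0,\dots,q-1\}^t}g\big(p^{-t}(q^tx-m(\mathbf d))\big),\qquad m(\mathbf d)=\sum_{i=1}^td_i\,p^{i-1}q^{t-i}.$$
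The numbers $m(\mathbf d)$ form a complete residue system modulo $q^t$. To see this, note that the residue modulo $q$ determines $d_t$, and then subtract that term, divide by $q$ and repeat.

Also $0\le m(\mathbf d)/q^t\le q-1$, so $H$ vanishes outside $(0,q]$. For $x\in(0,1]$, we therefore have $D(x)=\sum_{d_0\in\mathbb Z}H(x+d_0)$, that is,
$$D(x)=\sum_{t\ge1}z^t\sum_{m\in\mathbb Z}g\big(p^{-t}(q^tx+m)\big).\tag{10}$$
The sum obtained by inserting (8) into (10) converges absolutely, since $zp<1$.

**Step 5: Each stage affects only its own address.** Fix an active stage $j$ concerning $e$, and write $k=k_j$. We compute its contribution to $D(p^{-n_i})$ for an arbitrary $i$.

For $t>k$, the lattice in (10) is invariant under translation by $y_j'-y_j=p^{-k-1}$. The two peaks cancel.

For $t\le k$, multiply all positions by $p^k$. The lattice points become
$$X_{t,m}=p^{k-t-n_i}\,(q^t+mp^{n_i}),$$
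and the two centers become
$$p^{-n_e}(1+p^{n_e}),\qquad p^{-n_e}(1+p^{n_e}+p^{n_e-1}).$$
By (5), only points at distance less than $q^{-2k}$ from a center contribute. Note that $k>j\ge n_e$.

*Case I: $p^{n_i}>q^{2k}$.* Each $X_{t,m}$ is within $q^kp^{-n_i}<q^{-k}$ of an integer. Both centers are at distance at least $p^{-n_e}\ge q^{-k}+q^{-2k}$ from the integers. There is no contribution.

*Case II: $p^{n_i}\le q^{2k}$.* This includes $i=e$. The points and the centers are multiples of $p^{-\max(n_i,n_e)}\ge q^{-2k}$. So a point contributes only if it equals a center.

All three integers in parentheses above are coprime to $p$. Equality therefore forces
$$k-t=n_i-n_e\ge0\qquad\text{and}\qquad q^t\equiv1\pmod{p^{n_e-1}}.$$
Since $q^k\equiv1\pmod{p^{n_e}}$, it follows that $p^{n_e-1}$ divides $q^{n_i-n_e}-1$. If $i>e$, then $v_r(n_i-n_e)=e+e_0$, and (4) gives $r^{e+e_0}-1\le e+e_0+c_0$. This contradicts the choice of $e_0$.

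Hence $i=e$ and $t=k$. That lattice is $p^{-n_e}+\mathbb Z$. It contains the first center and not the second.

So stage $j$ contributes $\sigma_jz^k(z\beta)^{N_j}\eta_j$ if $i=e$, and zero otherwise. Summing over the stages,
$$D(p^{-n_e})\ \begin{cases}>0,&e\in E_+,\\ <0,&e\in E_-,\\ =0,&\text{otherwise.}\end{cases}\tag{11}$$

**Step 6: Proof of (a).** Take the MDP given by Lemma 2. Add a decision state $s_*$ with two actions $\pm$, which pay nothing and move to the states $(D,\pm)$. Then
$$Q(s_*,+,x)-Q(s_*,-,x)=\gamma\kappa_\nu D(\beta x).$$
We need to reach $s_*$ with excess $\gamma p^{-n_e}$.

Add a starting state $s_\circ$ and a waiting state, each with one action. The starting state pays $\gamma(d_0-d_1/q)$, with $d_0\in\{0,\dots,q\}$ and $d_1\in\{0,\dots,q-1\}$ independent and uniform. The waiting state pays $-\gamma d/q$, with a fresh uniform digit $d\in\{0,\dots,q-1\}$. Independently of the cost, each of them moves to $s_*$ or to the waiting state with probability $1/2$.

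From $x_0=0$, the excess after $n$ such steps is $\gamma p^{-n}(q^nd_0-m(\mathbf d))$. Choose $\mathbf d$ with $m(\mathbf d)\equiv-1\pmod{q^n}$, and $d_0=(m(\mathbf d)+1)/q^n\le q$. The excess is then $\gamma p^{-n}$.

Taking $n=n_e$ gives a history $h_e$ of length $n_e$ that ends in $s_*$. It is computable from $e$ and has the same positive probability under every policy. By (11), action $+$ is a mistake at $h_e$ if $e\in E_+$, and action $-$ is a mistake if $e\in E_-$.

By Lemma 1, a minimizer of $\mathbb E[l_\nu(Z)]$ from $s_\circ$ plays $-$ at $h_e$ with probability one for $e\in E_+$, and with probability zero for $e\in E_-$. Rounding an approximation of this probability decides a separator.

**Step 7: Proof of (b) and (c).** It remains to make $\theta^*=0$. Let $v(\nu)=V(s_\circ,0)$, and let $R$ be the bound on $|Z|$ in the MDP of Step 6. The function $v$ is computable, bounded by $R$, and $R$-Lipschitz in $\nu$.

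Add two states that pay $B$ and $-B$, respectively, and then stop. Give them initial probabilities $\lambda/2$ and $(1-\lambda)/2$, and give $s_\circ$ probability $1/2$. By Lemma 1, $\theta^*=0$ if and only if
$$v(\nu)+B(\lambda+\nu-1)=0 .$$
In that case the $\nu$-optimal policies are the minimizers of $\mathbb E[l_\nu(Z)]$, and Step 6 applies.

For (b), take a large integer $B$ and $\lambda=1-\nu-v(\nu)/B\in(0,1)$.

For (c), choose a rational $\nu_0\ne1/2$ in the given interval, and put $\lambda=1-\nu_0$. For large $B$, the map $\nu\mapsto\nu_0-v(\nu)/B$ is a computable contraction of a small closed interval around $\nu_0$. Its fixed point is the required level. ∎

## D Proof of Theorem 2

We need a lemma on ties that depend on boundedly many real numbers. Its use of a value that occurs infinitely often follows the classical argument for trees of bounded width, due to Meyer; see [13].

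**Lemma 3.** Fix $d$, a computable sequence $(y_n)$ in $\mathbb R^d$, and a set $T\subseteq\mathbb N$. Suppose that from $i\le n$ one can compute a first-order formula over $(\mathbb R,+,\times,<)$ that defines a set $T_{n,i}\subseteq\mathbb R^d$ with
$$i\in T\iff y_n\in T_{n,i}.$$
Then $T$ is computable.

*Proof.* We use two facts. The first-order theory of the reals is decidable, and its definable sets are semialgebraic [9]. A nonempty semialgebraic set $U$ satisfies $\dim(\overline U\setminus U)<\dim U$ [6, Section 2.8].

For fixed $n$, let the *type* of $y$ be $\{i\le n:y\in T_{n,i}\}$. Put $Y_n^0=\mathbb R^d$. Let $Y_n^{j+1}$ consist of the points of $Y_n^j$ at which the type, restricted to $Y_n^j$, is not locally constant. Formulas for these sets are computable.

Each point of $Y_n^{j+1}$ lies in $\overline U\setminus U$ for one of the finitely many type classes $U\subseteq Y_n^j$. So the dimension drops at each step, and $Y_n^{d+1}$ is empty.

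Let $j_n\le d$ be the largest $j$ with $y_n\in Y_n^j$, and let $j_*=\liminf_nj_n$. Choose $n_0$ so that $j_n\ge j_*$ for all $n\ge n_0$. The two integers $j_*$ and $n_0$ are built into the following program.

On input $i$, search for $n\ge\max(i,n_0)$ and an open rational box $B\ni y_n$ such that the type is constant on $B\cap Y_n^{j_*}$. The condition $y_n\in B$ is semidecidable, and constancy is decidable. The search ends because $j_n=j_*$ for infinitely many $n$.

For any pair found, $y_n\in B\cap Y_n^{j_*}$. Hence $i\in T$ if and only if $B\cap Y_n^{j_*}\subseteq T_{n,i}$, which is decidable. ∎

*Proof of Theorem 2.* Let $m$ be a common denominator of the costs. From $x_0=-\theta^*$, the excess at time $t$ is $i/m-q^t\theta^*$, for an integer $i$ computable from the history.

Compute integers $i_t$ with $|i_t-mq^t\theta^*|\le1$. Let $X_t$ be the set of numbers $i/m-q^t\theta^*$ with $|i-i_t|\le\lceil mR\rceil+1$. Its size does not depend on $t$.

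An excess outside $X_t$ satisfies $|x|>R$. Then $x+Z$ has the sign of $x$ under every policy. So $V(s,x)=l_\nu(x+J(s))$, and a fixed stationary risk-neutral optimal policy makes no mistake there.

Let $y_n$ list $\nu$, $\theta^*$, the transition probabilities, the values $J(s)$, and the values $V(s,x)$ for $x\in X_n$. This is a computable sequence of fixed dimension. By backward use of (1), every gap at a time $t<n$ and an excess in $X_t$ is an explicit expression in $y_n$. The expression uses only rational constants, sums, products and minima.

Enumerate these gaps in order of time, so that the $i$-th concerns a time before $i$. By Lemma 3, the set of those that vanish is computable. Play the first action with zero gap when $x_t\in X_t$, and the risk-neutral action otherwise. This policy is computable, and it is $\nu$-optimal by Lemma 1. ∎

## E Proof of Theorem 3

(a) Suppose the claim fails. Then, for all but finitely many $e$, the policy $\pi_{k(n_e)}$ makes a mistake at $h_e$ with probability less than $1/3$. Approximate its probability of playing $-$ to within $1/6$, and round. After finitely many corrections, this is a computable separator, a contradiction.

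(b) We use the majority argument of [12]. The whole interaction can be simulated from fair coin flips. No choice of action precedes the end of $h_e$, so almost surely each $h_e$ occurs in infinitely many episodes.

Suppose that, for some $k$, with positive probability no mistake occurs after episode $k$. By the Lebesgue density theorem, this event has probability greater than $2/3$ conditionally on some finite prefix of coin flips. Condition on that prefix.

Let $\Psi(e)$ be the action at the first occurrence of $h_e$ after episode $k$. It is defined almost surely. Given $e$, enumerate finite coin sequences until one value of $\Psi(e)$ has accumulated probability greater than $1/3$. This search ends, and the value found is not a mistake at $h_e$. We have again computed a separator, a contradiction. ∎

## F Proof of Theorem 4

Put $\epsilon=\min(\alpha,1-\alpha)/2$.

Suppose first that $1/\gamma$ is not an integer. Run the MDP of Theorem 1(a) for $\nu=1$ with probability $\epsilon$, and stop at once otherwise. Under every policy, $0$ is an $\alpha$-quantile of $Z$ and attains the minimum in (3). Hence $\mathrm{CVaR}_\alpha(Z)=\mathbb E[l_1(Z)]/(1-\alpha)$, and the claim follows.

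Now let $\gamma=1/q$. Choose $L$ with $m=q^L\ge7$. We work in rounds of $L$ steps and pay costs only at the first step of a round. The discount factor per round is $\delta=1/m$.

**Step 1: A nondeterministic machine.** Consider a program that guesses the membership bits of a set one by one, while enumerating $E_+$ and $E_-$. It rejects on finding that the set is not a separator. Nonrejecting runs exist, and each of them computes a separator.

Implement the program with two counters $i,j$, stored as $c=2^i3^j$ [15]. Zero tests are read from $c\bmod6$. With $c_0=1$ and choice bits $b_k$, a run has the form
$$s_{k+1}=\tau(s_k,\ c_k\bmod6,\ b_k),\qquad c_{k+1}=\rho(s_k)\,c_k .$$
Here $\rho(s)\in\{1,2,3,\frac12,\frac13\}$, and all $c_k$ are positive integers. The rejecting state is absorbing.

**Step 2: A series that vanishes exactly on nonrejecting runs.** Let $z\le64^{-2}$ be the sixth power of a positive rational, to be fixed in Step 3. We read words over three letters: *wait*, *fire*$_0$ and *fire*$_1$. We maintain a control pair $(s,r)$ with $r\in\mathbb Z/6$, and three registers $u,U,P$. Initially $(s,r)=(s_0,1)$ and $(u,U,P)=(1,64^{-\rho(s_0)},z^{\rho(s_0)})$.

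- *wait* increments $r$ and replaces the registers by $(64u,\ 64^{-\rho(s)}U,\ z^{\rho(s)}P)$.
- *fire*$_b$ moves to $(s',1)$, where $s'=\tau(s,r,b)$. It replaces the registers by $(64U,\ 64^{-\rho(s')},\ z^{\rho(s')})$.

A word is *legal* if it fires exactly when $u=1$. By induction, a legal word spends $c_k$ letters on step $k$ of a run. Before the $i$-th of them,
$$r\equiv i,\qquad u=64^{\,i-c_k},\qquad U=64^{-\rho(s_k)i},\qquad P=z^{\rho(s_k)i}.$$
In particular, $P=z^{c_{k+1}}$ when it fires. Call an infinite word *good* if it is legal and never rejects.

Using the values held just before it is read, charge the letter at position $t\ge0$ the amount
$$z^t\big(\mathbb I\{s\text{ is rejecting}\}+\mathbb I\{\text{the letter fires}\}\,(P+3-4u)\big).$$
Let $W(w)$ be $1$ plus the total charge of the word $w$. We claim that
$$W\ge0\text{ on all words, and an infinite word }\omega\text{ has }W(\omega)=0\text{ exactly when it is good.}\tag{12}$$

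Apart from rejection charges, a legal firing at position $t$ is charged $z^{t+c_{k+1}}-z^t$. These terms telescope. For a finite legal word, $W(w)$ is therefore $z^T$ plus its rejection charges, where $T\ge|w|$ is the next firing position. This proves (12) for legal words.

Suppose that the first illegal letter is at position $t$. If it waits, then $T=t$. If it fires, then $u\le1/64$ and its charge exceeds $z^t$. In both cases $W\ge z^t$ just after this letter. At position $t+j$ we have $u\le64^j$. Later charges thus lower $W$ by at most $4z^t\sum_{j\ge1}(64z)^j<z^t/2$. This proves (12).

Now represent the configuration after $w$ by a vector $\zeta_w$. It has four coordinates for each control pair, equal to $(1,u,U,P)$ for the current pair and zero for the others. Then
$$\zeta_{wa}=M_a\zeta_w,\qquad f(wa):=W(wa)-W(w)=z^{|w|}g_a(\zeta_w),$$
for rational matrices $M_a$ and rational linear forms $g_a$. Their entries are bounded by $64$ in absolute value, whatever $z$ is. Put $f(\varnothing)=1$.

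**Step 3: A Markov chain that carries the series.** Identify the three letters with the base-$m$ digits $2,3,4$. Write $[w]$ for the number $0.w$ in base $m$. Define
$$\eta(0)=\eta(6)=1,\qquad\eta(1)=\eta(5)=-1,$$
and $\eta=0$ on all other digits.

Any rational vector $v$ with $\|v\|_1\le1$ is the mean of a random element of $\{0,\pm e_i\}$ with rational probabilities, where the $e_i$ are the unit vectors. Fix $z$ so small that all columns of $zm^2M_a$ have $\ell_1$-norm at most one.

The chain holds such an element $X$ and a number $\sigma$. Initially $\mathbb E[X]=\zeta_\varnothing/\|\zeta_\varnothing\|_1$ and $\sigma=\kappa m^2$. In each round it draws a digit $d$ with probability $(1+\sigma\eta(d))/m$ and pays $d/m$.

- If $d$ is a letter, it sets $\sigma=\kappa m^4\|\zeta_\varnothing\|_1\,g_d(X)$. It then resamples $X$ with conditional mean $zm^2M_dX$.
- Otherwise it sets $X=0$ and $\sigma=0$.

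The rational $\kappa>0$ is chosen so small that $|\sigma|\le1$ always. This is a finite rational chain. Let $Y\in[0,1]$ be its cumulative cost.

Each letter has probability $1/m$ in every state. So, given that the digits so far form a word $w$ of letters, the mean of $\sigma$ is $\kappa m^{2|w|+2}f(w)$. After the first non-letter, all digits are uniform. At a point whose first non-letter $d$ follows $w$, the density of $Y$ is therefore
$$1+\kappa m^{2|w|+2}f(w)\,\eta(d).$$

Put $\varphi(b)=m^2\int_0^1(y-b)^+\eta(\lfloor my\rfloor)\,dy$. Since $\eta$ has zero sum and zero first moment, $\varphi$ vanishes outside $(0,1)$. Integrating $\varphi''(b)=m^2\eta(\lfloor mb\rfloor)$ twice shows that $0\le\varphi\le1$, with $\varphi=1$ on $[2/m,5/m]$. For $b\in[0,1]$, we obtain
$$\mathbb E[(Y-b)^+]=\tfrac12(1-b)^2+\Delta(b),\qquad \Delta(b)=\kappa\sum_wf(w)\,\varphi\big(m^{|w|}(b-[w])\big).\tag{13}$$
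Only prefixes of the expansion of $b$ contribute to this sum.

Suppose the longest prefix made of letters is finite. Then $\Delta(b)/\kappa$ is a convex combination of two consecutive values of $W$, or of $0$ and $W(\varnothing)$. Otherwise $b=[\omega]$ for an infinite word $\omega$, and $\Delta(b)=\kappa W(\omega)$. By (12),
$$\Delta\ge0,\qquad\text{and}\qquad\Delta([\omega])=0\iff\omega\text{ is good}.\tag{14}$$

**Step 4: A controlled state that cancels the parabola.** Consider one decision state whose actions are the letters $a\in\{2,3,4\}$. With $c=a/m$, action $a$ has three outcomes.

- With probability $\delta$, it pays $c$ and returns to the same state.
- With probability $c$, it pays $(1-\delta^2)/c+c/2\ge1$ and stops. Call this a *high exit*.
- With the remaining probability, it pays nothing and stops.

Until it stops, the history is determined by the actions. Every policy is thus equivalent to drawing an infinite word $\omega$ in advance. Let $Y'$ be the cumulative cost.

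Fix $\omega$, with values $c_t$, and put $y_t=\sum_{i<t}\delta^ic_i$ and $y=\lim_ty_t=[\omega]$. A high exit in round $t$ has probability $\delta^tc_t$. Hence
$$\mathbb E[(Y'-b)\,\mathbb I\{\text{high exit}\}\mid\omega]=\sum_t\Big(\delta^tc_ty_t+\delta^{2t}\big(1-\delta^2+\tfrac12c_t^2\big)\Big)-by=1+\tfrac12y^2-by .$$
It follows that every policy satisfies
$$\mathbb E[(Y'-b)^+]\ge1-\tfrac12b^2+\tfrac12\mathbb E\big[([\omega]-b)^2\big].\tag{15}$$
Equality holds when $\omega$ is deterministic and $b=[\omega]$. Indeed, a high exit in round $t$ gives $Y'\ge y_t+\delta^t\ge y$, and the other exit gives $Y'=y_t\le y$.

**Step 5: The MDP.** Start the chain of Step 3 with probability $\epsilon$, and the state of Step 4 with probability $\epsilon$. With probability $1-\alpha-\epsilon$, pay $1$ and stop. With the remaining probability $\alpha-\epsilon$, stop at once.

Under every policy, $Z\ge0$ and $\mathbb P(Z>1)\le1-\alpha$. So the minimum in (3) is attained in $[0,1]$. There, (13) and (15) give
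$$b+\frac{\mathbb E[(Z-b)^+]}{1-\alpha}\ \ge\ 1+\frac{\epsilon}{1-\alpha}\Big(\tfrac12+\tfrac12\mathbb E\big[([\omega]-b)^2\big]+\Delta(b)\Big).$$
By (14), the optimal CVaR is $1+\epsilon/(2(1-\alpha))$, and playing a good word attains it.

Conversely, an optimal policy has $[\omega]=b$ almost surely, for some $b$ with $\Delta(b)=0$. The map $\omega\mapsto[\omega]$ is injective on words of letters. So, as long as it does not stop, the policy plays a single good word. It therefore computes a separator. ∎

## G Proof of Corollary 1

Use Steps 1 and 2 of Appendix F, with $z$ so small that all columns of $\beta zM_a$ have $\ell_1$-norm at most one. The hidden state is $X\in\{0,\pm e_i\}$, with initial mean $\zeta_\varnothing/\|\zeta_\varnothing\|_1$. The actions are the three letters. Action $a$ has the unobserved cost $g_a(X)$ and resamples $X$ with conditional mean $\beta zM_aX$.

An infinite word $\omega$ then has expected discounted cost $(W(\omega)-1)/\|\zeta_\varnothing\|_1$. By (12), the optimal policies are exactly the distributions concentrated on good words.

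Given a computable optimal policy, we could repeatedly search for a next letter of positive probability. The good words form a closed set, so the resulting computable word would be good. It would compute a separator, which is impossible. ∎
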